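# Krylov spaces and the exact limit of rotation-equivariant prediction in high-dimensional normal regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares (PLS), predictor envelopes and ridge regression all return the same predictions after the predictors are rotated. We determine how well any method with this property can predict. The setting is normal regression with a fixed number of responses, $p=O(n)$ predictors, bounded predictor covariance and coefficient matrices, and an error covariance matrix bounded above and below. As $n\to\infty$, the smallest attainable prediction error is an explicit harmonic mean. The lower bound covers nonlinear rules and rules that know everything about the population except its orientation. A data-driven estimator in a Krylov space attains the bound within any given tolerance, with an order that does not grow with $n$ or $p$. In a one-component spiked model, PLS and the likelihood-based envelope estimator fall short of the bound at all but at most two noise levels, under every equivariant choice of the number of components.

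## 1 Introduction

Cook, Helland and Su (2013; hereinafter CHS) showed that PLS estimates an envelope, a subspace that ties the regression coefficients to the eigenvectors of the predictor covariance matrix. For normal data and fixed $p$, maximum likelihood then gives an efficiency bound against which PLS can be judged.

PLS is mostly used, however, when $p$ is comparable to the sample size $n$ or exceeds it. It can predict consistently there if the relevant eigenvalues diverge (Cook and Forzani, 2019), but it can be inconsistent when they stay bounded (Chun and Keleş, 2010). Fixed-$p$ theory does not say how much of the resulting error is avoidable.

Appendix B of CHS, which describes the PLS model through a group containing the rotations of the predictor space, suggests how to pose the question. Treat the orientation of the eigenvectors as unknown and seek the best equivariant prediction. Helland, Sæbø and Tjelmeland (2012) approached such a rule by Bayesian computation. The goal of this article is to find its asymptotic error exactly, for normal regressions with $p=O(n)$ and bounded parameters, without requiring a spiked spectrum, an isotropic signal or a small envelope.

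The optimality of ridge regression for isotropic signals is well known (Dicker, 2016; Dobriban and Wager, 2018). Beyond that case, the closest work concerns spectral estimators, which apply a scalar filter to the sample covariance matrix. Lecoiu, Mukherjee and Sur (2026) found the best filter for spiked covariance matrices. Lu, Goodhill and Hu (2026) approached the risk of the best analytic filter for general covariance matrices by minimizing leave-one-out error over a Krylov space. They noted that closed forms were available only in special cases.

We add a closed form for the optimal error under general spectra and signals, with several responses, and a proof that no equivariant rule of any kind improves on it. The estimator that attains it is essentially that of Lu et al. with leverages replaced by their averages.

Section 2 sets up the problem and Section 3 gives the main theorem. Comparisons with least squares, envelopes and PLS are made in Section 4, followed by a discussion in Section 5. Proofs are in Appendix A.

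We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq B$ means that $B-A$ is positive semi-definite. Functions of a symmetric matrix act on its eigenvalues. In particular, $1_J(A)$ is the projection onto the eigenspaces with eigenvalues in $J$. For a map $g$, $\|\nabla g\|_F^2$ is the sum of the squares of all its first partial derivatives.

## 2 Rotations and envelopes

### 2.1 The prediction problem

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^r$ with

$$y=\beta^Tx+\varepsilon,\qquad x\sim N(0,\Sigma_x),\qquad \varepsilon\sim N(0,\Sigma_{y|x}), \tag{1}$$

where $x$ and $\varepsilon$ are independent. Let $\Sigma_c$ be the joint covariance matrix, and let $S_x$, $S_{xy}$ and $S_y$ be the sample second moments. Throughout, $r$ and $c\ge1$ are fixed, and $\mathcal P_n(c)$ is the set of regressions (1) with

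$$p\le cn,\qquad \|\Sigma_x\|\le c,\qquad \|\beta\|\le c,\qquad c^{-1}I\preceq\Sigma_{y|x}\preceq cI .$$

The matrix $\Sigma_x$ may be singular. The prediction error of a coefficient matrix $b$ is

$$\mathcal L(b)=\Sigma_{y|x}+(b-\beta)^T\Sigma_x(b-\beta).$$

An orthogonal matrix $O$ sends $(\Sigma_x,\beta)$ to $(O\Sigma_xO^T,O\beta)$. The regressions obtained in this way form an orbit. In the envelope parameterization

$$\Sigma_x=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad\beta=\Gamma\alpha,$$

an orbit holds $\Omega$, $\Omega_0$, $\alpha$ and $\Sigma_{y|x}$ fixed and lets the orthogonal matrix $(\Gamma,\Gamma_0)$ vary.

A *rule* $f$ is any measurable, possibly randomized, function of the sample and a new predictor $x_{\rm new}$. For a unit vector $\xi\in\mathbb R^r$, let $\rho(f,\xi)$ be the mean squared error $E(\xi^Ty_{\rm new}-f)^2$ averaged over uniformly distributed $O$. The rule may depend on the orbit.

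A rule is *equivariant* if rotating all predictors leaves its prediction unchanged. Its error is then constant on each orbit, and so equals $\rho(f,\xi)$. PLS, principal components, ridge regression and the likelihood-based envelope estimator are equivariant, and remain so when tuned by cross validation.

Equivariance already points to envelopes. Reflection in the $S_x$-envelope of $\mathrm{span}(S_{xy})$ fixes $S_x$ and $S_{xy}$. An equivariant coefficient estimator based on the sample moments therefore lies in that envelope, which is the union of the Krylov spaces

$$\mathcal K_k=\mathrm{span}(S_{xy},S_xS_{xy},\ldots,S_x^{k-1}S_{xy}).$$

This union typically has dimension $\min(n,p)$. We will see that bounded $k$ is enough.

### 2.2 Review of the sample spectrum

For $z$ in the upper half plane $\mathbb C^+$, the equation

$$z=-\frac1v+\frac1n\,\mathrm{tr}\{\Sigma_x(I+v\Sigma_x)^{-1}\} \tag{2}$$

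has a unique solution $v(z)\in\mathbb C^+$. It can be written $v(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$ for a probability measure $\nu$ on $[0,\infty)$. This is the Marchenko–Pastur approximation to the eigenvalue distribution of the $n\times n$ Gram matrix of the predictors, divided by $n$ (Silverstein, 1995).

The function $v$ extends continuously to real $\lambda>0$, and on $(0,\infty)$ the measure $\nu$ has density $\pi^{-1}\mathrm{Im}\,v(\lambda)$ (Silverstein and Choi, 1995). Any remaining mass is at zero.

## 3 The best attainable prediction error

### 3.1 The formula

Define $\Psi(0)=\Sigma_{y|x}$ and, for $\lambda>0$ with $\mathrm{Im}\,v(\lambda)>0$,

$$\Psi(\lambda)=\Sigma_{y|x}+\beta^T\Sigma_x\,|I+v(\lambda)\Sigma_x|^{-2}\beta .$$

This is the population prediction error of ridge regression with the complex penalty $1/v(\lambda)$. Our central quantity is its harmonic mean,

$$R=\Big\{\int\Psi(\lambda)^{-1}\,d\nu(\lambda)\Big\}^{-1}. \tag{3}$$

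It depends only on $n$ and the orbit. It has the form of Kolmogorov's (1941) formula for the error in interpolating one missing value of a stationary sequence, with $\Psi$ as the spectral density and the eigenvalues of the Gram matrix as frequencies.

### 3.2 A Krylov estimator

Let $\hat\nu_0=1$ and $\hat\eta_0=S_y$, and for $j\ge1$ let

$$\hat\nu_j=n^{-1}\mathrm{tr}(S_x^j),\qquad \hat\eta_j=S_{xy}^TS_x^{j-1}S_{xy}.$$

Form the block matrices $T=(\hat\eta_{i+j})_{i,j=0}^k+k^{-1}I$ and $V=(\hat\nu_0,\ldots,\hat\nu_k)^T\otimes I_r$. Put $\hat R_k=(V^TT^{-1}V)^{-1}$, and let $A_0,\ldots,A_k$ be the $r\times r$ blocks of $T^{-1}V\hat R_k$. The estimator is

$$\tilde\beta_k=-\sum_{j=1}^k\sum_{i=0}^{j-1}\hat\nu_{j-1-i}\,S_x^iS_{xy}A_j . \tag{4}$$

It is equivariant, has columns in $\mathcal K_k$, and uses no population quantities. If the term $k^{-1}I$ is dropped and $\hat\nu_1,\ldots,\hat\nu_k$ are set to zero, (4) becomes least squares on $\mathcal K_k$. For $r=1$ that is PLS with $k$ components.

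### 3.3 The main theorem

**Theorem 3.1** *Fix $r$ and $c$, and let $R$ be given by (3).*

*(a) There is a sequence $\epsilon_n\to0$ such that, for every regression in $\mathcal P_n(c)$, every unit vector $\xi$ and every rule $f$,*

$$\rho(f,\xi)\ge\xi^TR\xi-\epsilon_n .$$

*(b) For every $\epsilon>0$ there is a $k_0=k_0(\epsilon,c,r)$ such that, for each fixed $k\ge k_0$,*

$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n(c)}\ E\big\{\|\mathcal L(\tilde\beta_k)-R\|+\|\hat R_k-R\|\big\}\le\epsilon .$$

*Consequently, the minimax value of $E\|y_{\rm new}-\hat y\|^2$ over an orbit, and its smallest value among equivariant rules, both equal $\mathrm{tr}(R)+o(1)$ uniformly over $\mathcal P_n(c)$.*

Thus a single estimator asymptotically matches every equivariant method, within $\epsilon$, throughout $\mathcal P_n(c)$. Knowing the eigenvalues, the envelope dimension and the coordinates of $\beta$ in the eigenbasis brings no asymptotic gain. The optimal error can also be estimated from the sample.

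Part (a) is the main difficulty. An equivariant rule can treat each sample principal component separately, for instance by thresholding, and risk calculations for smooth filters say nothing about such rules. The proof has three steps.

1. The error of any rule is bounded below through the Fisher information for the responses in the orbit-averaged distribution of the data.
2. Removing a little white noise from the data lets us replace the score by a function with controlled derivatives.
3. An equivariant function with controlled derivatives must act almost linearly on each large group of components with nearly equal singular values. This bounds the information by $R^{-1}$.

## 4 Comparisons

### 4.1 Least squares and ridge regression

Write $\gamma=p/n$. If $\gamma<1$ and $\Sigma_x$ is nonsingular, then $\nu$ has mass $1-\gamma$ at zero. Keeping only that term in (3) gives $\Sigma_{y|x}/(1-\gamma)$, the limiting error of ordinary least squares. The integral over $\lambda>0$ therefore measures the whole gain available to equivariant methods.

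If $r=1$ and $\Sigma_x=I$, then $\Psi(\lambda)=\sigma^2_{y|x}+\lambda\|\beta\|^2/\gamma$. In this case (3) reduces to the known error of optimally tuned ridge regression.

### 4.2 The likelihood-based envelope estimator

For an eigenvalue $\lambda$ of $\Omega_0$, let

$$M_\lambda=\lambda\alpha\Sigma_{y|x}^{-1}\alpha^T+\lambda^{-1}\Omega+\lambda\Omega^{-1}-2I .$$

By Proposition 4.4 of CHS, that eigenvalue contributes $n^{-1}\lambda\alpha^TM_\lambda^{-1}\alpha$ to the asymptotic prediction error of the envelope estimator when $p$ is fixed. The same expression is the first-order term of (3).

**Corollary 4.1** *Fix $\Omega>0$, $\alpha$ and $\Sigma_{y|x}>0$. Let $\Omega_0$ be bounded, with limiting eigenvalue distribution $F$ whose support excludes zero and the eigenvalues of $\Omega$. Let $R_\gamma$ be the limit of $R$ when $p/n\to\gamma$. Then, as $\gamma\to0$,*

$$R_\gamma=\Sigma_{y|x}+\gamma\int\lambda\,\alpha^TM_\lambda^{-1}\alpha\;dF(\lambda)+o(\gamma).$$

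### 4.3 PLS and other least squares refits

PLS, principal components and the likelihood-based envelope estimator each choose a subspace and then fit by least squares within it. When $r=1$ they therefore satisfy

$$\hat\beta^T(S_{xy}-S_x\hat\beta)=0. \tag{5}$$

This property alone can rule out optimality, even in the simplest envelope model.

**Corollary 4.2** *Let $r=1$, let the envelope have dimension one with $\Omega=\omega>1$ and $\Omega_0=I$, and scale $y$ so that $\beta^T\Sigma_x\beta=1$. Let $p/n\to\gamma\in(0,\infty)$, and let $R_\gamma$ be the limit of $R$. For all but at most two values of $\sigma^2_{y|x}>0$, there is a $\Delta>0$ such that every sequence of equivariant estimators satisfying (5) has*

$$\liminf_n E\mathcal L(\hat\beta)\ge R_\gamma+\Delta .$$

Exceptions do occur. If $\omega=2$ and $\sigma^2_{y|x}=1$, one-component PLS is asymptotically optimal for every $\gamma$, with limiting error $(2+2\gamma)/(2+\gamma)$.

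### 4.4 Joint and separate fitting of responses

It has long been debated whether PLS should be applied to the responses jointly or one at a time. Theorem 3.1 shows when joint fitting has something to offer. Applied to the single response $\xi^Ty$, it gives the optimal error

$$R_\xi=\Big\{\int(\xi^T\Psi\xi)^{-1}d\nu\Big\}^{-1}.$$

**Corollary 4.3** *For every regression in $\mathcal P_n(c)$ and every unit vector $\xi$, we have $\xi^TR\xi\le R_\xi$. Equality holds if and only if $\Psi(\lambda)\xi/\{\xi^T\Psi(\lambda)\xi\}$ is constant for $\nu$-almost all $\lambda$.*

The other responses therefore help exactly when their regression on $\xi^Ty$ changes along the spectrum.

## 5 Discussion

The results separate the two ingredients of univariate PLS. Its Krylov spaces are adequate, since a bounded number of components comes within any tolerance of the best equivariant rule. Its least squares step can lose a fixed amount when $p/n$ does not vanish, and the traces in (4) repair that loss.

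The theorem has limits. It assumes normality, fixed $r$ and a bounded spectrum, and it gives no rate for $\epsilon_n$ or $k_0$. Its error term is additive, so it does not distinguish between consistent methods when $p/n\to0$. Methods that use the given coordinates, such as sparse PLS, can beat $R$ at particular orientations, although part (a) shows that they cannot do so on average over an orbit.

## Appendix A: Proofs

**Conventions.** Associate with a regression the triple $\vartheta=(H,B,\Sigma_{y|x})$, where

$$H(J)=n^{-1}\mathrm{tr}\,1_J(\Sigma_x),\qquad B(J)=\beta^T1_J(\Sigma_x)\beta$$

are measures on $[0,c]$. Equation (2) and the definition of $\Psi$ become

$$z=-\frac1v+\int\frac{t\,dH(t)}{1+tv},\qquad \Psi(\lambda)=\Sigma_{y|x}+\int\frac{t\,dB(t)}{|1+tv(\lambda)|^2}. \tag{6}$$

Let $\Theta$ be the closure of these triples under weak convergence. It is compact. The facts in Section 2.2 hold for general $H$, so $R(\vartheta)$ is defined on all of $\Theta$. Mass of $H$ or $B$ at zero has no effect on it.

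Replacing $\Sigma_x$ by $j$ diagonal copies, padding $\beta$ with zeros and multiplying $n$ by $j$ preserves the triple. Every point of $\Theta$ is therefore a limit of triples with $n\to\infty$.

In Lemma A.1, $Z=(X,Y)$ is the data matrix divided by $\sqrt n$, and $K=XX^T$. By the standard bound on Gaussian matrices, all moments of $\|Z\|$ are bounded, and $\|K\|<L$ with probability tending to one for a constant $L$. Define

$$\hat\nu(J)=n^{-1}\mathrm{tr}\,1_J(K),\qquad\hat\eta(J)=Y^T1_J(K)Y .$$

The moments of these measures are the $\hat\nu_j$ and $\hat\eta_j$ of Section 3.2. For $\phi\in C^1[0,L]$, put

$$g_\phi(\lambda)=-\int\frac{\phi(\lambda)-\phi(t)}{\lambda-t}\,d\hat\nu(t),\qquad w_\phi=\begin{pmatrix}-g_\phi(S_x)S_{xy}\\ (\int\phi\,d\hat\nu)\,I_r\end{pmatrix}.$$

The first lemma is a bilinear version of known limits for resolvents and generalized cross validation (Ledoit and Péché, 2011; Patil et al., 2021). We prove it in the form needed here.

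**Lemma A.1** *Suppose that $n\to\infty$ and $\vartheta_n\to\vartheta$. Then $\hat\nu\to\nu$ and $\hat\eta\to\eta$ weakly in probability, where $\eta$ is the positive semi-definite matrix measure on $[0,L]$ with*

$$\int\frac{d\eta(\lambda)}{\lambda-z}=v(z)\Sigma_{y|x}+\int\frac{t\,v(z)}{1+tv(z)}\,dB(t). \tag{7}$$

*Moreover, $w_\phi^T\Sigma_cw_\chi\to\int\phi\chi\,d\eta$ in probability for all $\phi,\chi\in C^1[0,L]$.*

PROOF. The convergence of $\hat\nu$ is Silverstein's (1995) theorem, applied after padding $X$ with zero columns so that $p/n$ has a positive limit.

For a standard normal vector $W$ and a smooth field $G$ with polynomially bounded derivatives, Gaussian integration by parts gives

$$E(W^TG-\mathrm{div}\,G)^2\le E\|G\|^2+E\|\nabla G\|_F^2$$

(cf. Stein, 1981). Hence, for a matrix field $G(Z)$ with $E\|G\|_F^2=O(1)$ and $E\|\nabla G\|_F^2=O(n)$,

$$\mathrm{tr}(Z^TG)=\frac1n\sum_{i,j,l}(\Sigma_c)_{jl}\frac{\partial G_{ij}}{\partial Z_{il}}+o_p(1). \tag{8}$$

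For $z>0$, define

$$b_z=(S_x+zI)^{-1}S_{xy},\qquad t_z=\begin{pmatrix}-b_z\\ I\end{pmatrix},\qquad e_z=(K+zI)^{-1}Y=Zt_z/z,$$

and let $\hat v_z=n^{-1}\mathrm{tr}(K+zI)^{-1}$ and $\hat a_z=n^{-1}\mathrm{tr}\{\Sigma_x(S_x+zI)^{-1}\}$. Differentiation gives

$$de_z=(K+zI)^{-1}(dZ\,t_z-X\,dX^Te_z),$$

$$db_z=(S_x+zI)^{-1}(X^TdZ\,t_z+z\,dX^Te_z),$$

$$d\{(K+zI)^{-1}X\}=(K+zI)^{-1}\{z\,dX(S_x+zI)^{-1}-X\,dX^T(K+zI)^{-1}X\}.$$

These derivatives have operator norms bounded by polynomials in $\|Z\|$, so the three fields below meet the conditions for (8). In each differential one term produces a trace of order $n$, and the other contributes $O_p(1/n)$ to (8).

First take $G=n^{-1}((K+zI)^{-1}X,\,0)$. This gives

$$1-z\hat v_z=z\hat v_z\hat a_z+o_p(1). \tag{9}$$

Next take $G$ to be a column of $e_z$ times $t^T$, where $t$ is a bounded deterministic vector. This gives

$$t^T(Z^Te_z-\hat v_z\Sigma_ct_z)=o_p(1).$$

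Let $t$ run over the columns of the matrix with upper block $-v(I+v\Sigma_x)^{-1}\Sigma_x\beta$ and lower block $I$, where $v=v(-z)$. Since $X^Te_z=b_z$ and $\hat v_z\to v$, the terms in $b_z$ cancel. What remains is

$$Y^Te_z=v\Sigma_{y|x}+\beta^Tv\Sigma_x(I+v\Sigma_x)^{-1}\beta+o_p(1).$$

This proves the convergence of $\hat\eta$, and (7) follows by analytic continuation.

Finally take $G$ to be a column of $e_z$ times the transpose of a column of $t_{z'}$. This gives

$$z'e_z^Te_{z'}=\hat v_z\,t_z^T\Sigma_ct_{z'}-z'\hat a_{z'}\,e_z^Te_{z'}+o_p(1).$$

By (9), $\hat v_z\hat v_{z'}t_z^T\Sigma_ct_{z'}=e_z^Te_{z'}+o_p(1)$. For $\phi(\lambda)=(\lambda+z)^{-1}$ we have $w_\phi=\hat v_zt_z$, so the last assertion holds for such functions.

Their closed span in $C^1[0,L]$ contains the polynomials in $(\lambda+1)^{-1}$, and so is the whole space. The assertion extends to it because $\|w_\phi\|\le(1+\|S_{xy}\|)\|\phi\|_{C^1}$ when $\|K\|<L$. ∎

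Let $R_k(\vartheta)$ be defined like $\hat R_k$, using the moments of $\nu$ and $\eta$.

**Lemma A.2** *The measure $\nu$ is concentrated on $\mathcal C=\{0\}\cup\{\lambda>0:\mathrm{Im}\,v(\lambda)>0\}$, and $d\eta=\Psi\,d\nu$ on $\mathcal C$. The function $R$ is continuous on $\Theta$, and $R_k$ decreases to $R$ uniformly on $\Theta$.*

PROOF. The first statement follows from Section 2.2. On $\mathcal C\setminus\{0\}$, the right side of (7) extends continuously and has imaginary part $\Psi\,\mathrm{Im}\,v$. The integral in (7) is bounded for $z<0$, so $\eta(\{0\})=\nu(\{0\})\Sigma_{y|x}$. Thus $d\eta=\Psi\,d\nu$ on $\mathcal C$, and $\nu\le c\,\mathrm{tr}(\eta)$.

Let $\phi_*=\Psi^{-1}R$ on $\mathcal C$ and $\phi_*=0$ elsewhere. Then $d\eta\,\phi_*=R\,d\nu$ and $\int\phi_*\,d\nu=I$. For any bounded $r\times r$ function $\phi$ with $\int\phi\,d\nu=I$, it follows that

$$\int\phi^Td\eta\,\phi=R+\int(\phi-\phi_*)^Td\eta\,(\phi-\phi_*). \tag{10}$$

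By the Gauss–Markov theorem, $R_k$ is the minimum, in the order $\preceq$, of

$$\int\phi^Td\eta\,\phi+k^{-1}\sum_{j=0}^kA_j^TA_j \tag{11}$$

over polynomials $\phi=\sum_{j\le k}\lambda^jA_j$ with $\int\phi\,d\nu=I$. Polynomials are dense in $L^2(\mathrm{tr}\,\eta)$, and the constraint can be restored by adding a small constant. Hence $R_k$ decreases to $R$ at each $\vartheta$.

For continuity, let $\vartheta_j\to\vartheta$. The right side of the first equation in (6) is a nonconstant analytic function of $v\in\mathbb C^+$, and it converges locally uniformly. Suppose that $z\in\mathbb C^+$ or $z\in\mathcal C\setminus\{0\}$. By Hurwitz's theorem, the equation for $\vartheta_j$ has a solution in $\mathbb C^+$ that tends to $v(z)$.

That solution is $v_j(z)$. For $z\in\mathbb C^+$ this follows from uniqueness. For real $z$ it follows from the open mapping theorem and uniqueness at nearby points of $\mathbb C^+$.

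In particular, $\nu$ and $\eta$ are weakly continuous in $\vartheta$, so each $R_k$ is continuous. Any limit point $R'$ of $R(\vartheta_j)$ therefore satisfies $R'\preceq R_k(\vartheta)$ for all $k$, and hence $R'\preceq R(\vartheta)$.

In the other direction,

$$\Sigma_{y|x}^{-1}-R^{-1}=\frac1\pi\int_{\mathcal C\setminus\{0\}}\{\Sigma_{y|x}^{-1}-\Psi(\lambda)^{-1}\}\,\mathrm{Im}\,v(\lambda)\,d\lambda .$$

The integrands for $\vartheta_j$ are positive semi-definite and converge at every point of $\mathcal C\setminus\{0\}$. Fatou's lemma gives $R'^{-1}\preceq R(\vartheta)^{-1}$. Thus $R'=R(\vartheta)$, and $R$ is continuous. Dini's theorem applied to $\mathrm{tr}(R_k-R)$ completes the proof. ∎

**Theorem 3.1(b).** By compactness and Lemma A.2, it suffices to consider sequences with $\vartheta_n\to\vartheta$.

The coefficients in (4) satisfy $\sum_j\hat\nu_jA_j=I$. Hence $w=\sum_jw_{\lambda^j}A_j$ has blocks $-\tilde\beta_k$ and $I$, and $\mathcal L(\tilde\beta_k)=w^T\Sigma_cw$.

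By Lemma A.1, the coefficients converge in probability to those of the minimizer $\phi_k$ of (11). Therefore $\hat R_k\to R_k$ and $\mathcal L(\tilde\beta_k)\to\int\phi_k^Td\eta\,\phi_k$. By (10) and (11), the latter limit lies between $R$ and $R_k$.

Comparison with $\phi=I$ in the sample version of (11) gives

$$k^{-1}\sum_jA_j^TA_j\preceq\hat R_k\preceq S_y+I .$$

Both $\hat R_k$ and $\mathcal L(\tilde\beta_k)$ are thus bounded by polynomials in $\|Z\|$, so the convergence also holds in mean. Choose $k_0$ with $\sup_\Theta\|R_{k_0}-R\|\le\epsilon/2$. ∎

The next lemma is the key to the lower bound. Rotations within pairs of eigenvectors are familiar from the eigenvector flow of Bourgade and Yau (2017). Recovering a function from its derivatives along rotations resembles the proof of Voiculescu's free Poincaré inequality (see Dabrowski, 2010).

Let $g(X,Y)\in\mathbb R^N$ be a differentiable function of $X\in\mathbb R^{N\times p}$ and $Y\in\mathbb R^{N\times r}$ such that

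$$g(UXO,UY)=Ug(X,Y)\quad\text{for all orthogonal }U\text{ and }O. \tag{12}$$

Fix $(X,Y)$ and a singular value decomposition $X=\sum_{i=1}^Nd_iu_i\ell_i^T$, taking $d_i=0$ and $\ell_i=0$ for $i>p$. Write $g_i=u_i^Tg$ and $y_i=Y^Tu_i$, and let $D_X$ and $D_Y$ denote directional derivatives.

Define $q_{ij}\in\mathbb R^r$ by $q_{ij}^Ty=u_i^TD_Yg[u_jy^T]$ for all $y\in\mathbb R^r$. Then, for $a\in\mathbb R^r$,

$$\mathrm{div}_a\,g:=\sum_{i,l}a_l\frac{\partial(\text{$i$th coordinate of }g)}{\partial Y_{il}}=\sum_ia^Tq_{ii}.$$

**Lemma A.3** *Partition $\{1,\ldots,N\}$ into blocks. There are numbers $E_J\ge0$ with $\sum_JE_J^2\le\|\nabla g\|_F^2$ and the following property. If the block $J$ has $M$ elements, its singular values lie in an interval of length $w$, and $q_J=\sum_{i\in J}q_{ii}$, then*

$$\Big\{\sum_{j\in J}(q_J^Ty_j)^2\Big\}^{1/2}\le M\Big(\sum_{j\in J}g_j^2\Big)^{1/2}+\big(w\sqrt{2M}+\|Y\|_F\big)E_J .$$

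PROOF. For $i\ne j$, consider the skew-symmetric matrices $P=u_iu_j^T-u_ju_i^T$ and $Q=\ell_i\ell_j^T-\ell_j\ell_i^T$. They satisfy

$$PX-XQ=(d_j-d_i)(u_i\ell_j^T+u_j\ell_i^T),\qquad PY=u_iy_j^T-u_jy_i^T.$$

Differentiate (12) at $s=0$ along $U=e^{sP}$, $O=e^{-sQ}$, and take the component along $u_i$. This gives

$$g_j=(d_j-d_i)a_{ij}+q_{ii}^Ty_j-q_{ij}^Ty_i,\qquad a_{ij}=u_i^TD_Xg[u_i\ell_j^T+u_j\ell_i^T].$$

Put $a_{jj}=0$, so that the right side vanishes when $i=j$. Summing over $i\in J$ shows that, for each $j\in J$,

$$q_J^Ty_j=(M-1)g_j-\sum_{i\in J}(d_j-d_i)a_{ij}+\sum_{i\in J}q_{ij}^Ty_i .$$

The triangle and Cauchy–Schwarz inequalities give the claim with

$$E_J^2=\sum_{i,j\in J}\big(a_{ij}^2/2+\|q_{ij}\|^2\big).$$

The matrices $u_i\ell_j^T+u_j\ell_i^T$ with $i<j$ are mutually orthogonal and have squared Frobenius norm at most 2. Hence $\sum a_{ij}^2\le2\|\nabla_Xg\|_F^2$. Since $\sum\|q_{ij}\|^2=\|\nabla_Yg\|_F^2$, the bound on $\sum E_J^2$ follows. ∎

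**Theorem 3.1(a).** By compactness and the continuity of $R$, it suffices to prove that

$$\liminf_n\rho(f_n,\xi_n)\ge\xi^TR(\vartheta)\xi$$

whenever $\vartheta_n\to\vartheta$ and $\xi_n\to\xi$. We may assume that the errors are finite. In Steps 1–3 we also assume that the eigenvalues of $\Sigma_x$ are bounded away from zero. The same is then true of $\Sigma_c$.

*Step 1: an information inequality.* Append the new observation to the sample. Let $Z=(X,Y)$ now denote the unscaled data matrix, with $N=n+1$ rows. Give $O$ the uniform distribution, and let $\varphi$ be the marginal density of $Z$. Put $a=R(\vartheta)\xi$ and

$$g(Z)=-\{\nabla_Y\log\varphi(Z)\}a=E\{(Y-XO\beta)\Sigma_{y|x}^{-1}a\mid Z\}.$$

The function $g$ is smooth, grows polynomially together with its derivatives, and satisfies (12). Jensen's inequality gives $E\|g\|^2\le Nc\|a\|^2$.

The error $e=\xi_n^Ty_{\rm new}-f_n$ is a function of $Z$ and any independent randomization. Also, $\varepsilon_{\rm new}$ is independent of $(f_n,x_{\rm new},O)$. The expectation of $e$ times the last coordinate of $g$ is therefore

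$$E\big(e\,\varepsilon_{\rm new}^T\Sigma_{y|x}^{-1}a\big)=\xi_n^Ta .$$

The rows of $Z$ are exchangeable. Expanding the squared difference between $e$ and that coordinate gives

$$\rho(f_n,\xi_n)\ge2\xi_n^Ta-N^{-1}E\|g\|^2 .$$

It remains to show that

$$\limsup_n N^{-1}E\|g\|^2\le a^TR(\vartheta)^{-1}a. \tag{13}$$

*Step 2: smoothing.* For small fixed $h>0$, write $Z=Z_0+\sqrt h\,W$. Here $W$ is an independent standard normal matrix, and $Z_0$ is a sample from the randomly rotated population with joint covariance $\Sigma_c-hI$.

That population has predictor covariance $\Sigma_x-hI$ and coefficients $(\Sigma_x-hI)^{-1}\Sigma_x\beta$. It lies in $\mathcal P_N(2c)$. Its triples converge to a limit $\vartheta^h$, and $\vartheta^h\to\vartheta$ as $h\to0$.

Let $\bar g(Z_0)=E_W\,g(Z_0+\sqrt hW)$, which again satisfies (12). Its partial derivatives are $h^{-1/2}E_W(gW_{il})$. With $\Lambda^2=N^{-1}\|\nabla\bar g\|_F^2$, Bessel's inequality therefore gives

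$$E\Lambda^2\le c\|a\|^2/h. \tag{14}$$

Integration by parts against $\varphi$ gives $E\|g\|^2=E\,\mathrm{div}_ag$. Smoothing commutes with differentiation, and $E\|\bar g\|^2\le E\|g\|^2$. Hence

$$E\|g\|^2=E(2\,\mathrm{div}_ag-\|g\|^2)\le E(2\,\mathrm{div}_a\bar g-\|\bar g\|^2). \tag{15}$$

*Step 3: bounding the divergence.* In this step, sample quantities refer to $Z_0$ and limits refer to $\vartheta^h$. Lemma A.1 applies because $\hat\nu$ and $\hat\eta$ do not depend on $O$. Constants $C$ do not depend on $N$ or $\delta$.

Fix $\delta\in(0,1)$. Divide $[0,\sqrt L]$ into at most $C/\delta$ intervals of length at most $\delta$, choosing division points whose squares are not atoms of $\eta$. Group the indices $i$ according to the interval containing $d_i/\sqrt N$. We use $J$ both for a block and for the corresponding interval of eigenvalues $d_i^2/N$. Call $J$ *heavy* if $\nu(J)\ge\delta^{3/2}$.

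With probability tending to one, the blocks that are not heavy contain at most $C\delta^{1/2}N$ indices in total. By Cauchy–Schwarz, their contribution to $N^{-1}\mathrm{div}_a\bar g$ is at most $C\delta^{1/4}\Lambda$.

For a heavy block, we have $M=N\hat\nu(J)$ and $\sum_{j\in J}y_jy_j^T=N\hat\eta(J)$. The limit $\eta(J)$ is nonsingular by Lemma A.2. Put

$$s_J^2=\hat\nu(J)^2\,a^T\hat\eta(J)^{-1}a .$$

Cauchy–Schwarz and Lemma A.3, applied to $\bar g$ with $w=\delta\sqrt N$, give

$$\frac{a^Tq_J}{N}\le\frac{s_J}{\sqrt N}\bigg\{\Big(\sum_{j\in J}\bar g_j^2\Big)^{1/2}+\Big(\delta\sqrt{\frac{2N}M}+\frac{\|Y\|_F}M\Big)E_J\bigg\}.$$

With probability tending to one, $M\ge N\delta^{3/2}/2$ and the coefficient of $E_J$ is at most $3\delta^{1/4}$. Write $s^2=\sum_{J\text{ heavy}}s_J^2$. Summing over all blocks yields

$$N^{-1}\mathrm{div}_a\bar g\le s\,N^{-1/2}\|\bar g\|+(3s+C)\delta^{1/4}\Lambda .$$

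Since $2st-t^2\le s^2$ for all $t$, this implies

$$N^{-1}(2\,\mathrm{div}_a\bar g-\|\bar g\|^2)\le s^2+2(3s+C)\delta^{1/4}\Lambda. \tag{16}$$

Now $\eta(J)\succeq\int_J\Psi\,d\nu$, and matrix inversion is convex. Hence, with convergence in probability,

$$s^2\to\sum_{J\text{ heavy}}\nu(J)^2a^T\eta(J)^{-1}a\le\int a^T\Psi^{-1}a\,d\nu=a^TR(\vartheta^h)^{-1}a .$$

So (16) holds, with $s^2\le a^TR(\vartheta^h)^{-1}a+\delta$, on an event whose probability tends to one. Off that event, the left side of (16) is at most $2\|a\|\Lambda$. By (14), this contributes $o(1)$ to the expectation. Combining (14)–(16) gives

$$\limsup_nN^{-1}E\|g\|^2\le a^TR(\vartheta^h)^{-1}a+\delta+C\delta^{1/4}h^{-1/2}.$$

Let $\delta\to0$ and then $h\to0$. Lemma A.2 gives (13).

*Step 4: small eigenvalues.* For general $\Sigma_x$, choose $t>0$ that is not an atom of $H$ or $B$. Reveal to the rule the eigenvectors with eigenvalues at most $t$, together with the coefficients along them. This cannot increase the smallest average error.

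The corresponding coordinates of $x$ are independent of the others, and their known contribution can be subtracted from $y$. The remaining eigenvectors are uniformly oriented in the orthogonal complement. What is left is the problem of Steps 1–3, with $H$ and $B$ restricted to $(t,c]$. Letting $t\to0$ and using Lemma A.2 proves (a).

The final assertion of the theorem follows by summing (a) over an orthonormal basis of $\mathbb R^r$ and applying (b) to the equivariant estimator $\tilde\beta_k$. ∎

**Corollary 4.1.** Here $H=\gamma F$. For $\gamma<1$ we have $\nu=(1-\gamma)\delta_0+\gamma F_\gamma$, where $F_\gamma$ is the limiting eigenvalue distribution of $S_x$. Since $\|S_x-\Sigma_x\|\le C\sqrt\gamma+o_p(1)$, it follows that $F_\gamma\to F$ as $\gamma\to0$.

For $\lambda\in\mathcal C\setminus\{0\}$, put $\zeta=-1/v(\lambda)$. The first equation in (6) and its imaginary part read

$$\lambda=\zeta+\gamma\zeta\int\frac{t\,dF(t)}{\zeta-t},\qquad\gamma\int\frac{t^2\,dF(t)}{|\zeta-t|^2}=1 .$$

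Thus $\zeta$ is within $O(\sqrt\gamma)$ of the support of $F$, and $|\lambda-\zeta|\le|\zeta|\sqrt\gamma$. Uniformly in $\lambda$, we obtain $\Psi(\lambda)=\Psi_0(\lambda)+o(1)$, where

$$\Psi_0(\lambda)=\Sigma_{y|x}+\lambda^2\alpha^T\Omega(\Omega-\lambda I)^{-2}\alpha .$$

Expanding (3) gives

$$R_\gamma=\Sigma_{y|x}+\gamma\int(\Sigma_{y|x}-\Sigma_{y|x}\Psi_0^{-1}\Sigma_{y|x})\,dF+o(\gamma).$$

By the Woodbury identity, the integrand equals $\lambda\alpha^TM_\lambda^{-1}\alpha$. ∎

**Corollary 4.2.** Write $\sigma^2=\sigma^2_{y|x}$, $\theta=\omega-1$ and $A=\omega(\theta+\gamma)$. Equation (6) becomes $\lambda v^2+(\lambda+1-\gamma)v+1=0$. When $\mathrm{Im}\,v>0$, this gives $\lambda|1+\omega v|^2=A-\theta\lambda$. Hence, on $\mathcal C$,

$$\Psi(\lambda)^{-1}=\frac{A-\theta\lambda}{\sigma^2(A-\theta\lambda)+\lambda}. \tag{17}$$

By (7), the only possible mass of $\eta$ outside $\mathcal C$ is at $A/\theta$, where (17) vanishes. Thus $\phi_*$ is $R_\gamma$ times (17), $\eta$-almost everywhere. The denominator in (17) is positive on the support of $\eta$.

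Exclude the value $\sigma^2=1/\theta$, and set

$$z=\frac{\sigma^2A}{1-\sigma^2\theta},\qquad\kappa=\frac1{v(-z)},\qquad u=1+\kappa,\qquad d=A+\theta z-\theta\kappa,\qquad t=\frac{A+\theta z}d .$$

Here $d\ne0$, because $R_\gamma^{-1}=d/\{\kappa(1-\sigma^2\theta)\}$. Also, (6) gives

$$z=\kappa(u-\gamma)/u,\qquad A+\theta z=(\omega+\kappa)(\theta u+\gamma)/u. \tag{18}$$

Extend $\phi_*$ from a neighborhood of the support of $\eta$ to a smooth function with compact support. Form $g_{\phi_*}$ with $\nu$ in place of $\hat\nu$, which changes it by $o_p(1)$ uniformly on $[0,L]$. On the support of $\eta$, this filter equals $t/(\lambda+z)$. By Lemma A.1 and the moment bounds on $\|Z\|$, the equivariant estimator $b=g_{\phi_*}(S_x)S_{xy}$ satisfies $E\mathcal L(b)\to R_\gamma$.

Let $q(z)=\int\lambda(\lambda+z)^{-1}d\eta$. By (7),

$$(\omega+\kappa)q=\sigma^2\gamma(\omega+\kappa)/u+\omega+\gamma\kappa/u .$$

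Substituting $\sigma^2=z/(A+\theta z)$ and (18) gives $q=1-\sigma^2\theta$ at our value of $z$. Differentiating the display with $\sigma^2$ fixed, and using $dz/d\kappa=1-\gamma/u^2$, gives $q'=-q/(\omega+\kappa)$ there. Therefore, in probability,

$$b^T(S_{xy}-S_xb)\to t(1-t)q-t^2zq'=\frac{A\gamma\kappa\{(1-\theta)u-\gamma\}}{u^2d^2}.$$

The map $\sigma^2\mapsto u$ is injective, so this limit vanishes for at most one further value of $\sigma^2$.

For every other value, there is a $\delta>0$ such that any estimator satisfying (5) has $\|\hat\beta-b\|\ge\delta$ with probability tending to one. The midpoint $(\hat\beta+b)/2$ is equivariant, so Theorem 3.1(a) applies to it. Since $\Sigma_x\succeq I$,

$$\mathcal L(\hat\beta)+\mathcal L(b)-2\mathcal L\{(\hat\beta+b)/2\}\ge\|\hat\beta-b\|^2/2 .$$

Taking expectations proves the claim with $\Delta=\delta^2/2$.

For the exceptional case $\omega=2$ and $\sigma^2=1$, expression (17) is $1-\lambda/(2+2\gamma)$. Hence $R_\gamma=(2+2\gamma)/(2+\gamma)$, and the optimal filter is the constant $1/(2+\gamma)$. One-component PLS is $(\hat\eta_1/\hat\eta_2)S_{xy}$. Expanding (7) at infinity gives $\hat\eta_1\to2(1+\gamma)$ and $\hat\eta_2\to2(1+\gamma)(2+\gamma)$, so its error converges in probability to $R_\gamma$. ∎

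**Corollary 4.3.** Let $\phi=R_\xi\,\xi/(\xi^T\Psi\xi)$. Then $\int\phi\,d\nu=\xi$ and $\int\phi^T\Psi\phi\,d\nu=R_\xi$. As in (10),

$$R_\xi-\xi^TR\xi=\int(\phi-\Psi^{-1}R\xi)^T\Psi(\phi-\Psi^{-1}R\xi)\,d\nu .$$

This vanishes if and only if $\Psi\phi=R\xi$ almost everywhere. If $\Psi\phi$ is any constant, the constraint $\int\phi\,d\nu=\xi$ forces that constant to be $R\xi$. ∎
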